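# MSO convergence: a counting proof for depth-minimizing multi-scale optimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of Al-Dujaili, Suresh and Sundararajan for multi-scale optimization (**MSO**). The theorem bounds the finite-time regret of depth-minimizing algorithms that spend a fixed share of their expansions on near-optimal cells. It assumes (a) local Hölder continuity, (b) bounded cells, (c) cell sphericity, and bounded score errors. We obtain the same bound from a single pigeonhole inequality, with no induction and no auxiliary lemma. Two hypotheses are made precise. Depth minimization, originally described in words, is stated in a weak form implied by its natural readings. The packing that defines the near-optimality dimension is located at the base points of the cells, as the original argument requires. An example shows that the theorem is false if only balls wholly contained in the near-optimal set are counted.

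**Keywords** Global optimization · Black-box functions · Multi-scale · Near-optimality dimension · Convergence analysis

## 1 Introduction

In many optimization problems the variables range over a box, and the objective can be examined only through costly evaluations. Consider the problem

$$\text{maximize } f(x)\quad\text{subject to } x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^N$ is a box and $f$ attains its maximum $f^*$. An algorithm that returns $x(n)$ after $n$ steps is judged by its *regret*

$$r(n)=f^*-f(x(n)). \tag{2}$$

Many methods for (1) split $\mathcal X$ into ever smaller cells. Examples are those of Piyavskii [8] and Shubert [9], **DIRECT** [5], **MCS** [4], and the optimistic algorithms **DOO** and **SOO** of Munos [6]. Al-Dujaili, Suresh and Sundararajan [1] gathered these methods under the name **MSO**. Their general convergence theorem [1, Theorem 1] concerns algorithms that keep their search tree shallow. It allows inexact scores, and it allows a fixed proportion of the expansions to be spent on poor cells.

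We know of no proof of that theorem other than the original, but two earlier arguments are close to it. The first is Munos's analysis of **DOO**, which counts near-optimal cells directly; see also Perevozchikov [7] and, for the Piyavskii–Shubert method, Bouttier et al. [3]. It relies on every expanded cell being optimal up to its own diameter, which fails in the present setting. The second is an induction on depth, used for **SOO** in [6, Lemma 2]. Valko, Carpentier and Munos [10] extended it to inexact values, and their paper already contains the enlarged near-optimal sets and the cut-off depth used in [1] and here. Bartlett, Gabillon and Valko [2] simplified that analysis by designing a different algorithm.

In this paper we show that a direct count suffices under the hypotheses of [1], made precise in Definitions 2 and 3. The count is stopped at the depth of the deepest cell containing the maximizer. That depth then satisfies the inequalities whose least solutions appear in the theorem, and the whole bound follows at once. Following the cell of the maximizer, and bounding the number of cells by packing, are ideas from [6, 10]. Our contribution is the shorter way of combining them.

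Section 2 fixes notation and Sect. 3 recalls the **MSO** procedure. Section 4 gives the hypotheses, the theorem and its proof, and then examines which algorithms are covered. Section 5 compares the proofs and explains a necessary correction to the packing definition printed in [1]. Section 6 concludes.

## 2 Some preliminaries

A *tree on* $\mathcal X$ has nodes $(h,i)$, where $h\ge0$ is the depth. Each node carries a cell $\mathcal X_{h,i}$ and a base point $x_{h,i}\in\mathcal X_{h,i}$. The cell of the root is $\mathcal X$. We say that a node *contains* the points of its cell.

*Expanding* a leaf gives it at most $K$ children. Their cells have disjoint interiors, and their union is the parent's cell. Thus the leaves always cover $\mathcal X$. There are at most $K^h$ nodes of depth $h$, and their cells have disjoint interiors. Cells and base points may be chosen adaptively.

For $\epsilon>0$, write $\mathcal X_\epsilon=\{x\in\mathcal X: f(x)\ge f^*-\epsilon\}$.

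## 3 Multi-scale optimization (MSO)

An **MSO** algorithm $\mathcal A$ starts from the root and expands leaves. Let $\mathcal T_t$ be its tree after $t$ expansions. As in the analysis of [1], a node is evaluated when it is created. It receives a local score $l_{h,i}$ and a global score $g_{h,i}$ satisfying

$$|l_{h,i}-f(x_{h,i})|\le\eta,\qquad |g_{h,i}-g_{h,j}|\le\zeta. \tag{3}$$

The choice of leaves is guided by $l_{h,i}+\lambda g_{h,i}$, where $\lambda\ge0$.

After $n$ expansions, $\mathcal A$ returns the base point $x(n)$ of a node with the largest local score. By (3),

$$f(x(n))\ge f(x_{h,i})-2\eta\qquad\text{for all }(h,i)\in\mathcal T_n. \tag{4}$$

Inequality (4) also holds if $\mathcal A$ returns the base point with the largest true value.

## 4 Convergence analysis of MSO algorithms

### 4.1 Theoretical framework

Let $\ell(x,y)=L\|x-y\|^\alpha$ with $L,\alpha>0$. An $\ell$-ball with centre $z$ and radius $s$ is the set $\{y\in\mathbb R^N:\ell(z,y)<s\}$. The three assumptions are those of [1].

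**Assumption 1** (Local Hölder continuity) There is a maximizer $x^*$ such that $f^*-f(x)\le\ell(x^*,x)$ for all $x\in\mathcal X$.

**Assumption 2** (Bounded cells) Any two points $x,y$ of a cell of depth $h$ satisfy $\ell(x,y)\le\delta(h)=c\rho^h$, where $c>0$ and $0<\rho<1$.

**Assumption 3** (Cell sphericity) There is $v\in(0,1]$ such that every cell of depth $h$ contains an $\ell$-ball of radius $v\delta(h)$.

Fix one such ball in each cell. Let $\gamma\in[0,1]$ be such that its centre is always within $\ell$-distance $\gamma\delta(h)$ of the base point. This is no restriction, since $\gamma=1$ works by Assumption 2. If the balls are centred at the base points, take $\gamma=0$.

**Definition 1** Put $\varepsilon(h)=\delta(h)+2\eta+\lambda\zeta$. A node $(h,i)$ is **near-optimal** if $x_{h,i}\in\mathcal X_{\varepsilon(h)}$. The set of near-optimal nodes of depth $h$ in $\mathcal T_n$ is denoted by $\mathcal I_h$.

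**Definition 2** Numbers $C>0$ and $d\ge0$ are **near-optimality constants** if the following holds for every $h$. Any family of disjoint $\ell$-balls of radius $v\delta(h)$, each centred within $\ell$-distance $\gamma\delta(h)$ of a point of $\mathcal X_{2\delta(h)}$, has at most $C\rho^{-hd}$ members.

For $\gamma=0$ this is the usual packing bound [6, 10] for the $v/2$-near-optimality dimension, written $d_{v/2}$ in [1]. The value of $\gamma$ affects only $C$. This fact, and the difference from the wording of [1], are discussed in Sect. 5.1.

It remains to state the hypothesis on the strategy. In [1], at most $M-1$ other expansions accompany each near-optimal one, and the algorithm is said to minimize the depth of its tree. We need only the following weak form of these requirements (see Proposition 1).

**Definition 3** Depth $h$ is **unlocked** from the first time at which the tree has no near-optimal leaf of depth less than $h$. An expansion is **regular** if it is applied to a near-optimal node whose depth is already unlocked. The algorithm is **depth-minimizing with ratio $M$** up to time $n$ if at least $\lfloor n/M\rfloor$ of its first $n$ expansions are regular.

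The remaining expansions are unrestricted.

### 4.2 A convergence theorem

**Theorem 1** ([1, Theorem 1]) *Suppose that Assumptions 1–3 hold, and let $C,d$ be as in Definition 2. Let $\mathcal A$ be an **MSO** algorithm with partition factor $K$ that satisfies (3) and is depth-minimizing with ratio $M$ up to time $n$. With $h$ ranging over the nonnegative integers and $\min\emptyset=\infty$, put*

$$\acute h(n)=\min\Big\{h: M\sum_{j=0}^{h}K^j\ge n\Big\},\qquad h(n)=\min\Big\{h: CM\sum_{j=0}^{h}\rho^{-jd}\ge n\Big\},$$

$$h_\varepsilon=\min\{h:\delta(h)<2\eta+\lambda\zeta\}.$$

*Then*

$$r(n)\le\delta\Big(\max\big(\acute h(n),\,\min(h(n),h_\varepsilon)\big)\Big)+2\eta. \tag{5}$$

*Proof* By Assumptions 1 and 2, a node $(h,i)$ containing $x^*$ has $f(x_{h,i})\ge f^*-\delta(h)$, and so is near-optimal. Let $u$ be a deepest such node of $\mathcal T_n$, necessarily a leaf, and let $D$ be its depth. By (4),

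$$r(n)\le\delta(D)+2\eta. \tag{6}$$

At every time up to $n$, some leaf contains $x^*$. It is near-optimal and has depth at most $D$, so no depth greater than $D$ has been unlocked. The regularly expanded nodes and the leaf $u$ are therefore distinct near-optimal nodes of depth at most $D$. Hence

$$\frac nM<\Big\lfloor\frac nM\Big\rfloor+1\le\sum_{j=0}^{D}|\mathcal I_j|. \tag{7}$$

Since $|\mathcal I_j|\le K^j$, inequality (7) gives $D\ge\acute h(n)$.

If $D<h_\varepsilon$, then $\varepsilon(j)\le2\delta(j)$ for every $j\le D$. The nodes of $\mathcal I_j$ then have their base points in $\mathcal X_{2\delta(j)}$, and their balls are disjoint. Thus $|\mathcal I_j|\le C\rho^{-jd}$, and (7) gives $D\ge h(n)$.

So $D$ is at least both $\acute h(n)$ and $\min(h(n),h_\varepsilon)$, and (5) follows from (6). □

### 4.3 Analysis of MSO algorithms

This section is not used in the proof above. It checks that Definition 3 covers the algorithms intended in [1], and that it also covers **SOO** with a fixed depth limit.

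#### 4.3.1 Algorithms that minimize depth

The depth requirement of [1] can be read as a rule for choosing the next leaf, as a rule for deepening the tree, or literally as a minimization. All three readings are covered.

**Proposition 1** *Suppose that, for every $t\le n$, at least $\lfloor t/M\rfloor$ of the first $t$ expansions are applied to near-optimal nodes. Then Definition 3 holds in each of the following cases.*

1. *Whenever a near-optimal leaf is expanded, it is a shallowest near-optimal leaf. This includes breadth-first search.*
2. *The depth of the tree is increased only when all near-optimal leaves lie on its deepest level.*
3. *For every $t\le n$, the depth of $\mathcal T_t$ is the least possible among sequences of $t$ expansions that obey the ratio condition above.*

*Proof* It suffices to show that every expansion of a near-optimal node is regular. In case 1 this is immediate.

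In case 2, the first expansion of any node of depth $h$ increases the depth of the tree from $h$ to $h+1$. Just before it, no near-optimal leaf has depth less than $h$. Thus $h$ is unlocked before any node of depth $h$ is expanded.

Case 3 implies case 2. Suppose an expansion deepened the tree while a shallower near-optimal leaf was available. Expanding that leaf instead would preserve the ratio condition and give a tree of smaller depth. □

#### 4.3.2 Analysis of SOO

Consider **SOO** [6] with exact values and a fixed depth limit $h_{\max}\ge1$, so that $\eta=\zeta=0$. After expanding the root, it sweeps repeatedly through the depths $1,\dots,h_{\max}$. At each depth that has leaves, it expands a leaf of largest value, unless a node of larger value was expanded earlier in that sweep. The known bound ([6, Theorem 2], [1, Theorem 6]) follows in this setting without induction.

**Corollary 1** *Under Assumptions 1–3, **SOO** with exact values and fixed $h_{\max}$ satisfies*

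$$r(n)\le\delta\big(\min(h(n),h_{\max}+1)\big),$$

*where $h(n)$ is computed with $M=h_{\max}$. Here $\mathcal X_{2\delta(h)}$ may be replaced by $\mathcal X_{\delta(h)}$ in Definition 2.*

*Proof* If $D>h_{\max}$, use (6). Otherwise every completed sweep meets a near-optimal leaf, because it meets a leaf containing $x^*$.

Let $h$ be the first depth at which the sweep meets a near-optimal leaf. At that moment there is no shallower one, so $h$ is unlocked. The nodes expanded earlier in the sweep were not near-optimal, so their values are below $f^*-\delta(h)$. The best leaf of depth $h$ is therefore expanded, and this expansion is regular.

The expansion of the root is also regular. If $k$ sweeps have been completed, there are thus at least $k+1$ regular expansions, while $n\le1+kM+(M-1)=(k+1)M$. Theorem 1 applies with $h_\varepsilon=\infty$. Since $\varepsilon(h)=\delta(h)$, its proof needs the packing bound only for $\mathcal X_{\delta(h)}$. □

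## 5 Discussion

Table 1 compares the ways in which the proofs pass from a budget to a depth.

**Table 1** Structure of the finite-time arguments

| Proof | Inexact values | Expansions that are not near-optimal | From budget to depth |
|---|---|---|---|
| **DOO** [6] | No | No | One count, up to the deepest expanded node |
| **SOO** [6] | No | Yes | Induction on depth |
| **StoSOO** [10] | Yes | Yes | Induction on depth, then a case analysis |
| **MSO** [1] | Yes | Yes | Two depth counters, with a separate appeal to the strategy for each part of (5) |
| Theorem 1 | Yes | Yes | One count, inequality (7) |

The inductive proofs fix a target depth and bound the time needed to pass each level above it. The proof in [1] also fixes a target depth, and infers from the strategy that it is reached. Inequality (7) starts instead from the depth actually reached. The minimality of $\acute h(n)$ and $h(n)$ then finishes the proof, and no waiting time has to be estimated.

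It matters where the count stops. Stopping at the deepest expanded near-optimal node, as for **DOO**, controls the regret only by $\varepsilon(h)+2\eta$, where $h$ is that node's depth. Stopping at the leaf containing $x^*$ avoids the extra term $2\eta+\lambda\zeta$.

### 5.1 A worked example on the packing definition

Definition 8 of [1] speaks of balls *contained in* the near-optimal set. Lemmas 1 and 2 of [1], however, apply it to cells for which only the base point is known to lie in that set. Our Definition 2 follows this use. With the printed wording, the theorem is false.

*Example 1* Bisect $\mathcal X=[0,1]$ repeatedly, with midpoints as base points. Take $\ell(x,y)=|x-y|$, $\delta(h)=2^{-h}$ and $v=1/2$. Distinct nodes have distinct midpoints, so we may define

$$f(x_{h,i})=-\min(x_{h,i},2^{-h}),\qquad f(x)=-x\ \text{ at all other points}.$$

Assumptions 1–3 hold with $x^*=0$. Use exact values, $g_{h,i}=-h$ and $\lambda=1$, and always expand a leaf of largest combined score. This is breadth-first search with $\eta=\zeta=0$. Every node is near-optimal, so $M=1$.

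Only countably many points of $\mathcal X_\epsilon$ lie outside $[0,\epsilon]$. Hence $\mathcal X_\epsilon$ contains at most two disjoint balls of radius $(v/2)\epsilon=\epsilon/4$. The printed definition would allow $C=3$ and $d=0$, and (5) would give $r(n)\le2^{1-n/3}$.

After $n=2^m-1$ expansions, however, the tree is complete to depth $m$, and

$$r(n)=2^{-m-1}=\frac1{2(n+1)}.$$

The bound fails at $n=31$. With $d=0$ and any other constant $C$, it fails for large $m$.

*Remark 1* (Off-centre base points) If $C_0,d$ satisfy Definition 2 with $\gamma=0$, then $(3+v^{-1/\alpha})^NC_0$ and $d$ satisfy it for every $\gamma\le1$.

To see this, let $s=(v\delta(h)/L)^{1/\alpha}$ be the radius of the balls in the norm. Choose a maximal disjoint family of them centred in $\mathcal X_{2\delta(h)}$. It has at most $C_0\rho^{-hd}$ members, and every point of $\mathcal X_{2\delta(h)}$ is within $2s$ of one of their centres. Every ball counted in Definition 2 therefore lies within $(3+v^{-1/\alpha})s$ of one of these centres. Comparing volumes proves the claim.

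So Theorem 1 holds with the usual near-optimality dimension wherever the base points lie in their cells. Only the constant $C$, which [1] leaves unspecified, depends on their position.

## 6 Conclusions

Under local Hölder continuity, bounded cells, cell sphericity and bounded score errors, and with the packing and depth hypotheses of Definitions 2 and 3, the **MSO** convergence theorem reduces to one count. Every regular expansion uses a different near-optimal node, and none of these nodes is deeper than the deepest cell containing the maximizer. Both parts of the regret bound follow from that inequality, as does the bound for **SOO** with exact values and a fixed depth limit.
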